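# A Short Convergence Proof for the Robust Variable Step-Size NLMS Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—The robust variable step-size NLMS algorithm bounds the energy of each filter update by a data-driven delta sequence. Rey Vega, Rey, Benesty, and Tressens proved that this sequence vanishes almost surely when the normalized squared error is ψ-mixing and its probabilities of being small have a divergent sum. We prove their theorem, under a weaker dependence condition, by summing one telescoping inequality. We also show that its stated corollary, convergence of the filter itself, is false under the same hypotheses. We then give a direct proof that the filter converges almost surely to a fixed true system if the input is stationary and ergodic with a nonsingular correlation matrix, and the noise is i.i.d., independent of the input, with median zero and a bounded, continuous, positive density. One further condition on the input gives mean-square convergence.**

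***Index Terms*—Adaptive filtering, almost sure convergence, Borel–Cantelli lemma, impulsive noise, normalized least-mean-square (NLMS) algorithm.**

## I. Introduction

A single noise impulse can undo many iterations of an adaptive filter. The robust variable step-size NLMS (RVSS-NLMS) algorithm [1] prevents this by confining each update to a ball whose squared radius $\delta_i$ shrinks as the adaptation proceeds. The same design has since been used for affine projection [2] and diffusion [3] algorithms.

The convergence theorem for this algorithm [1, Theorem 2] states that $\delta_i\to0$ almost surely (a.s.) under a mixing condition and a divergence condition. Its content is a Borel–Cantelli lemma for dependent events, which is deduced in [1] from a strong law of large numbers for mixing indicators [4]. Two lighter routes are known. One estimates the second moment of the number of events that occur [5]. The other iterates a product bound for the probability that none occurs, as in [6]. For a mixing process, this also requires passing to an arithmetic progression on which the series still diverges.

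First, we prove the theorem in full with no strong law, second moment, product, or thinning. The argument looks at the last event that occurs, a device borrowed from the recurrence theory of Markov chains [7].

Then, we turn to the filter. Its convergence is asserted in [1, Corollary 1] under the same hypotheses, and we give a counterexample. We recover the conclusion from explicit assumptions on the input and the noise. For a class of inputs, the same argument also proves the vanishing mean-square misalignment that is predicted in [1, Sec. IV-A] through several approximations. It combines a known inequality for proximal steps [8] with the supermartingale method of [9]. The convergence results of [8] assume i.i.d. data and step-sizes with prescribed summability. Here the step-sizes depend on the data, as in Kesten's scheme [10], and their summability has to be proved.

We use the notation of [1]. The unknown system is $\mathbf w\in\mathbb R^M$, the input regressors are $\mathbf x_i\neq\mathbf 0$, and the observations are $d_i=\mathbf x_i^T\mathbf w+v_i$, where $v_i$ is the noise. The estimate is $\hat{\mathbf w}_i$ and the misalignment is $\tilde{\mathbf w}_i=\mathbf w-\hat{\mathbf w}_i$. The error is $e_i=d_i-\mathbf x_i^T\hat{\mathbf w}_{i-1}=e_{\mathrm a,i}+v_i$, where $e_{\mathrm a,i}=\mathbf x_i^T\tilde{\mathbf w}_{i-1}$. With $z_i=e_i^2/\|\mathbf x_i\|^2$ and $\gamma_i=\sqrt{\delta_i}$, the algorithm is

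$$
\hat{\mathbf w}_i=\hat{\mathbf w}_{i-1}+s_i\frac{\mathbf x_i}{\|\mathbf x_i\|},\qquad s_i=\operatorname{sign}(e_i)\min[\sqrt{z_i},\gamma_{i-1}], \tag{1}
$$

$$
\delta_i=\alpha\delta_{i-1}+(1-\alpha)\min[z_i,\delta_{i-1}]. \tag{2}
$$

The constants $0<\alpha<1$, $\delta_0>0$, and $\hat{\mathbf w}_0$ are arbitrary. The delta sequence is positive and nonincreasing, so it has a limit $\delta_\infty$.

## II. Almost Sure Convergence of the Delta Sequence

The process $\{z_i\}$ is *ψ-mixing* if there is a sequence $\psi(n)\to0$ such that

$$
\big|P[A\cap B]-P[A]P[B]\big|\le\psi(n)P[A]P[B] \tag{3}
$$

for every $i$, every $A\in\sigma(z_k:k\le i)$, and every $B\in\sigma(z_k:k\ge i+n)$ [11]. We need only the lower bound, at a single lag: for some $n\ge1$ and $c>0$,

$$
P[A\cap B]\ge c\,P[A]P[B] \tag{4}
$$

for all such $i$, $A$, and $B$. Under (3), this holds with $c=1/2$ and any $n$ for which $\psi(n)\le1/2$. Hence the following statement contains [1, Theorem 2].

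*Theorem 1:* Suppose that $\{z_i\}$ satisfies (4) and that $\sum_iP[z_i<\epsilon]=\infty$ for every $\epsilon>0$. Then, for every $\epsilon>0$, a.s. $z_i<\epsilon$ infinitely often. Moreover, $\delta_\infty=0$ a.s.

*Proof:* Let $A_i=\{z_i<\epsilon\}$ and $B_i=\{z_k\ge\epsilon\text{ for all }k\ge i\}$. The events $B_i$ increase, and $A_i$ is disjoint from $B_i$. Thus, for $i\ge j$,

$$
c\,P[A_i]P[B_j]\le P[A_i\cap B_{i+n}]\le P[B_{i+n}]-P[B_i]. \tag{5}
$$

Summed over $i\ge j$, the right-hand side telescopes to at most $n$. Since $\sum_iP[A_i]=\infty$, we get $P[B_j]=0$ for every $j$, which is the first claim.

By (2), a.s. $\delta_i\le\alpha\delta_{i-1}+(1-\alpha)\epsilon$ for infinitely many $i$. In the limit this gives $\delta_\infty\le\epsilon$. Now take $\epsilon=1,1/2,1/3,\dots$ □

The proof uses only (2), so it also applies when the system varies with time.

## III. A Counterexample for the Filter

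Since $\|\hat{\mathbf w}_i-\hat{\mathbf w}_{i-1}\|^2\le\delta_{i-1}$, Theorem 1 shows that the updates tend to zero. From this, [1, Corollary 1] concludes that $\hat{\mathbf w}_i$ converges, with no further assumption on the noise. That conclusion is false.

*Proposition 1:* For every $\alpha$ and $\delta_0$, there are bounded input and noise sequences such that $\{z_i\}$ is ψ-mixing and $\sum_iP[z_i<\epsilon]=\infty$ for every $\epsilon>0$, but $\hat{\mathbf w}_i$ does not converge.

*Proof:* Take $M=1$, $w=\hat w_0=0$, $x_i=1$, and

$$
v_i=\gamma_0\sum_{k=1}^i\frac{\sigma_k}{k},\qquad v_0=0. \tag{6}
$$

The sign $\sigma_k$ is $+1$ until the sum is at least $1$, then $-1$ until it is at most $-1$, and so on. Since the harmonic series diverges, $v_i$ oscillates forever, with $|v_i|\le2\gamma_0$.

Suppose that $\hat w_{i-1}=v_{i-1}$ and $\delta_{i-1}\ge\delta_0/i^2$, as is true for $i=1$. Then $z_i=\delta_0/i^2\le\delta_{i-1}$. Hence (1) gives $\hat w_i=v_i$, and (2) gives $\delta_i\ge z_i\ge\delta_0/(i+1)^2$. By induction, $\hat w_i=v_i$ for all $i$, so the filter has no limit. The sequence $z_i$ is deterministic and tends to zero, so it satisfies both hypotheses. □

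The noise in (6) is not i.i.d. We next consider i.i.d. noise, as in the stochastic model of [1, Sec. IV].

## IV. Convergence to the True System

We make two assumptions.

**H1)** The noise is i.i.d. and independent of the input. It has median zero and a bounded, continuous, everywhere positive density $p_v$.

**H2)** The process $\{\mathbf x_i\}$ is strictly stationary and ergodic, and $\mathbf R=E[\mathbf x_i\mathbf x_i^T]$ is finite and positive definite.

No moment of the noise is required. H1) covers Gaussian background noise plus any independent, symmetric, i.i.d. impulsive noise. This includes the mixture in [1, (36)] and symmetric stable impulses. For the mean-square result only, we add a third assumption.

**H3)** For some $\lambda_0\in(0,1)$ and $\kappa>0$, the number $N_n$ of times $i\le n$ with $\lambda_0\le\|\mathbf x_i\|\le1/\lambda_0$ satisfies

$$
\sum_{n=1}^\infty nP[N_n<\kappa n]<\infty. \tag{7}
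$$

In Appendix B we verify H3) for i.i.d. regressors, and for a delay line fed by i.i.d. samples or by a Gaussian process with bounded spectral density.

*Theorem 2:* Under H1) and H2),

$$
\sum_{i=0}^\infty\delta_i<\infty\quad\text{and}\quad\lim_{i\to\infty}\hat{\mathbf w}_i=\mathbf w\qquad\text{a.s.} \tag{8}
$$

If H3) also holds, then

$$
\lim_{i\to\infty}E[\|\tilde{\mathbf w}_i\|^2]=0. \tag{9}
$$

We prove (8) below and (9) in Appendix A. Besides the ergodic theorem, we use two textbook facts [12]:

- A supermartingale whose negative parts have bounded expectations converges a.s. (Doob).
- Events adapted to a filtration occur only finitely often, a.s. on the set where their conditional probabilities given the preceding step have a finite sum (Lévy).

### A. Preliminaries

*Lemma 1:* If $t_1\ge t_2\ge\dots\ge0$ and $S_n=\sum_{i=1}^na_i\le L$ for all $n$, then $\sum_{i=1}^na_it_i\le Lt_1$ for all $n$.

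*Proof:* The sum equals $\sum_{i<n}S_i(t_i-t_{i+1})+S_nt_n$. □

Given an integer $m$ and $\lambda\in(0,1)$, call a time $k$ *exciting* if for every unit vector $\mathbf h$ there is a $j\in\{k+1,\dots,k+m\}$ with $\|\mathbf x_j\|\le1/\lambda$ and $|\mathbf x_j^T\mathbf h|\ge\lambda$.

The averages of $\mathbf x_i\mathbf x_i^T$ tend to $\mathbf R$. So, for some $m$, the vectors $\mathbf x_1,\dots,\mathbf x_m$ span $\mathbb R^M$ with positive probability. When they do, time $0$ is exciting for all small $\lambda$, by compactness of the unit sphere. Fix $m$ and $\lambda$ so that time $0$ is exciting with positive probability.

Let $g_i$ be the indicator of $\lambda\le\|\mathbf x_i\|\le1/\lambda$. Then $E[g_1]>0$, and we fix $K>1/E[g_1]$. By the ergodic theorem, for almost every input the exciting times have positive density, the averages of $\|\mathbf x_i\|$ are bounded, and

$$
L=\sup_{n\ge0}\sum_{i=1}^n(1-Kg_i)<\infty. \tag{10}
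$$

For the rest of this section we condition on such an input. We write $E^{\mathbf x}$ for the expectation given the whole input. We write $E_i$ and $P_i$ when $v_1,\dots,v_{i-1}$ are also given. Integrability causes no difficulty, because $\|\tilde{\mathbf w}_i\|\le\|\tilde{\mathbf w}_0\|+i\gamma_0$.

### B. Summability of the Delta Sequence

Let $\Phi(t)=E[|t+v_1|-|v_1|]$, so that $|\Phi(t)|\le|t|$. By H1), $\Phi'(t)=E[\operatorname{sign}(t+v_1)]$ is strictly increasing and vanishes at $0$. Thus $\Phi$ increases strictly from $0$ to $\infty$ as $t$ moves away from $0$ in either direction. Define

$$
f_i=\frac{\Phi(e_{\mathrm a,i})}{\|\mathbf x_i\|}\ge0,\qquad q_i=\|\tilde{\mathbf w}_i\|^2-\|\tilde{\mathbf w}_{i-1}\|^2 .
$$

The idea is that, on average, a large *a priori* error reduces the misalignment, while a moderate one reduces $\gamma_i$.

*Lemma 2:* There is a constant $C$, which does not depend on the realization of the input, such that

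$$
E_i[q_i]\le\delta_{i-1}-2\gamma_{i-1}f_i, \tag{11}
$$

$$
Kg_i\delta_{i-1}\le\gamma_{i-1}f_i+C\,E_i[\gamma_{i-1}-\gamma_i]. \tag{12}
$$

*Proof:* Put $t=e_i/\|\mathbf x_i\|$. The number $s_i$ minimizes $s^2-2st$ over $|s|\le\gamma_{i-1}$. Comparing it with the endpoints gives $s_i^2-2s_it\le\delta_{i-1}-2\gamma_{i-1}|t|$. By (1),

$$
q_i=s_i^2-2s_it+\frac{2s_iv_i}{\|\mathbf x_i\|}\le\delta_{i-1}-2\gamma_{i-1}\frac{|e_i|-|v_i|}{\|\mathbf x_i\|}.
$$

This is the one-step inequality of [8] for the absolute loss. Applying $E_i$ gives (11).

Both terms on the right of (12) are nonnegative, so we may assume $g_i=1$. Choose $T>0$ such that $\lambda\Phi(a)\ge K\gamma_0$ for $|a|\ge T$. If $|e_{\mathrm a,i}|\ge T$, then $f_i\ge K\gamma_{i-1}$ and (12) holds.

Otherwise, let $p_*>0$ be the minimum of $p_v$ on $[-T-\gamma_0,T+\gamma_0]$. The event $|e_i|\le\lambda\gamma_{i-1}/2$ has $P_i$-probability at least $p_*\lambda\gamma_{i-1}$. On this event $z_i\le\delta_{i-1}/4$, so

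$$
\gamma_{i-1}-\gamma_i\ge\frac{\delta_{i-1}-\delta_i}{2\gamma_{i-1}}\ge\frac38(1-\alpha)\gamma_{i-1}.
$$

Hence (12) holds with $C=8K/[3(1-\alpha)p_*\lambda]$. □

Let $D_n=\sum_{i=1}^nE^{\mathbf x}[\delta_{i-1}]$ and $G_n=\sum_{i=1}^nE^{\mathbf x}[\gamma_{i-1}f_i]$. By Lemma 1 and (10), $\sum_{i=1}^n(1-Kg_i)\delta_{i-1}\le L\delta_0$. Summing (11) and (12) therefore gives

$$
2G_n\le\|\tilde{\mathbf w}_0\|^2+D_n,\qquad D_n\le L\delta_0+G_n+C\gamma_0 .
$$

Consequently,

$$
D_n\le\|\tilde{\mathbf w}_0\|^2+2L\delta_0+2C\gamma_0, \tag{13}
$$

and $G_n$ is bounded as well. It follows that

$$
\sum_{i=1}^\infty\delta_{i-1}<\infty,\qquad\sum_{i=1}^\infty\gamma_{i-1}f_i<\infty\qquad\text{a.s.} \tag{14}
$$

### C. Steady-State Misalignment

By (11), $\|\tilde{\mathbf w}_n\|^2-\sum_{i=1}^n\delta_{i-1}$ is a supermartingale. By (13), Doob's theorem applies to it. Together with (14), this shows that $\|\tilde{\mathbf w}_n\|$ converges a.s. to a finite limit $\ell$.

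Consider the event $\ell>0$. For each large exciting time $k$, take $\mathbf h=\tilde{\mathbf w}_k/\|\tilde{\mathbf w}_k\|$. Since $\gamma_k\to0$, the corresponding $j$ satisfies

$$
|e_{\mathrm a,j}|\ge\lambda\|\tilde{\mathbf w}_k\|-\frac{m\gamma_k}{\lambda}\ge\frac{\lambda\ell}{2}.
$$

Thus $f_j\ge\lambda\min[\Phi(\lambda\ell/2),\Phi(-\lambda\ell/2)]>0$. Each $j$ arises from at most $m$ values of $k$, so the averages of $f_i$ have a positive lower limit. The averages of $\|\mathbf x_i\|$ are bounded. Hence, for a large enough random $K'$, the partial sums of $\|\mathbf x_i\|-K'f_i$ are bounded above.

Lemma 1, with $t_i=\gamma_{i-1}$, and (14) now give $\sum_i\gamma_{i-1}\|\mathbf x_i\|<\infty$. On the other hand,

$$
P_i[\delta_i\neq\delta_{i-1}]=P_i\big[|e_i|<\gamma_{i-1}\|\mathbf x_i\|\big]\le2\gamma_{i-1}\|\mathbf x_i\|\sup p_v .
$$

By Lévy's lemma, a.s. on the event $\ell>0$ the positive sequence $\delta_i$ is eventually constant. This contradicts (14). Therefore $\ell=0$ a.s., which proves (8). □

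*Remark:* Median zero cannot be replaced by mean zero in H1). For $M=1$ and $x_i=1$, Theorem 2 applied to the recentered noise shows that the limit is $w$ plus the median of the noise.

The median condition can be dropped if the regressors are i.i.d. and $\mathbf x_i$ has the same law as $-\mathbf x_i$. Indeed, multiplying each pair $(\mathbf x_i,v_i)$ by an independent fair sign changes neither $\hat{\mathbf w}_i$ nor $\delta_i$. The new noise is symmetric and independent of the new input, which has the original law.

## V. Conclusion

The theorem of [1] on the delta sequence follows from the single inequality (5), which needs only a lower mixing bound at one lag. Its hypotheses do not imply convergence of the filter. Under H1) and H2), the two inequalities of Lemma 2 give almost sure convergence to the true system, and H3) adds convergence in mean square. No mixing or Gaussianity of the error is needed for these results. For dependent regressors, we have not treated noise with a nonzero median.

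## Appendix A: Proof of (9)

In Section IV-A we may take $\lambda\le\lambda_0$ and $K\ge1/\kappa$. The $n$th partial sum in (10) is then at most $n$, and it is nonpositive when $N_n\ge\kappa n$. So (7) gives $E[L]<\infty$. Averaging (13) over the input yields $\sum_iE[\delta_i]<\infty$.

Fix $k$ and put $r=\|\tilde{\mathbf w}_0\|+k\gamma_0$. Let $\varphi_i$ be the squared distance from $\tilde{\mathbf w}_i$ to the closed ball of radius $r$ about the origin, so that $\varphi_k=0$. The point of this ball nearest to $\tilde{\mathbf w}_{i-1}$ is $(1-\theta)\tilde{\mathbf w}_{i-1}$, where $\theta\in[0,1]$ is a function of $\tilde{\mathbf w}_{i-1}$. Therefore

$$
\varphi_i\le\Big\|\theta\tilde{\mathbf w}_{i-1}-s_i\frac{\mathbf x_i}{\|\mathbf x_i\|}\Big\|^2=\varphi_{i-1}+\theta q_i+(1-\theta)s_i^2 .
$$

By (11), $E_i[\varphi_i]\le\varphi_{i-1}+\delta_{i-1}$. Hence $E[\varphi_n]\le\sum_{i\ge k}E[\delta_i]$ for $n\ge k$. Moreover,

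$$
\|\tilde{\mathbf w}_n\|^2\le2\min[\|\tilde{\mathbf w}_n\|^2,r^2]+2\varphi_n .
$$

By (8) and bounded convergence, $\limsup_nE[\|\tilde{\mathbf w}_n\|^2]\le2\sum_{i\ge k}E[\delta_i]$. Letting $k\to\infty$ proves (9). □

## Appendix B: Inputs That Satisfy (7)

Assume H2), and choose $\lambda_0$ with $P[\lambda_0<\|\mathbf x_1\|<1/\lambda_0]>0$. In both cases below, $P[N_n<\kappa n]$ decays exponentially for a suitable $\kappa>0$, which implies (7).

Suppose first that $\mathbf x_M,\mathbf x_{2M},\dots$ are independent. This holds for i.i.d. regressors and for a delay line with i.i.d. samples. Then $N_n$ is at least a binomial variable with $\lfloor n/M\rfloor$ trials and a fixed positive success probability. Such a variable falls below half its mean with exponentially small probability [13].

Next, let $\mathbf x_i=(x_i,\dots,x_{i-M+1})^T$, where $\{x_i\}$ is zero-mean, stationary, and Gaussian with bounded spectral density. A Gaussian AR1 input is an example. Choose a nonnegative Lipschitz function $h$ that lies below the indicator of $\lambda_0\le\|\mathbf x\|\le1/\lambda_0$ and has $E[h(\mathbf x_1)]=2\kappa>0$.

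The covariance matrices of the samples have uniformly bounded operator norms. So $Y=\sum_{i=1}^nh(\mathbf x_i)\le N_n$ is a $\Lambda$-Lipschitz function of a standard Gaussian vector, with $\Lambda^2=O(n)$. The Gaussian concentration inequality [13] states that $P[Y\le E[Y]-t]\le\exp(-t^2/(2\Lambda^2))$ for $t>0$. It remains to take $t=\kappa n$.

## Appendix C: Bounds for the Approximate Recursion

The other numbered theorem of the source, [1, Theorem 1], is not used above. We include a shortened proof, which avoids computing the density of $z_i$. That theorem concerns the approximation $\bar\delta_i$ to $E[\delta_i]$ defined by

$$
\bar\delta_i=\bar\delta_{i-1}-(1-\alpha)\int_0^{\bar\delta_{i-1}}P[z_i\le z]\,dz .
$$

The input is assumed stationary with $K_1=E[\|\mathbf x_i\|]<\infty$. The conditional density of $e_i$ given $\|\mathbf x_i\|$ is at most $p_1$. It is at least $p_0>0$ on $[-s_0,s_0]$ when $\|\mathbf x_i\|^2\le u_0$, an event of positive probability.

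Put $K_0=E[\|\mathbf x_i\|;\|\mathbf x_i\|^2\le u_0]$ and $z_0=s_0^2/u_0$. For $z\le z_0$, conditioning on $\|\mathbf x_i\|$ gives

$$
2p_0K_0\sqrt z\le P\big[|e_i|\le\sqrt z\,\|\mathbf x_i\|\big]\le2p_1K_1\sqrt z .
$$

Whenever $\bar\delta_{i-1}\le z_0$, integration yields the assertion of that theorem:

$$
\tfrac43(1-\alpha)p_0K_0\,\bar\delta_{i-1}^{3/2}\le\bar\delta_{i-1}-\bar\delta_i\le\tfrac43(1-\alpha)p_1K_1\,\bar\delta_{i-1}^{3/2}.
$$
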